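# Shared Values, Not Shared Dynamics: The Communication Cost of Linear Speedup in Heterogeneous Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Q-learning attains near-optimal regret when all agents face the same Markov decision process (MDP). We ask what agents must have in common for collaboration to be both effective and cheap. With $M$ agents, $S$ states, $A$ actions, horizon $H$ and $K$ episodes in total, we prove a separation. (i) Suppose the agents share only the optimal Q-function. Their environments may differ, be non-Markov, and change in every episode in response to the deployed policies. Then the minimax regret $\tilde O(\sqrt{H^3SAK})$ is attainable with logarithmic switching cost and, for polynomially large $M$, with $\tilde O(H^2SA)$ bits per agent. (ii) Suppose they share the entire transition kernel but have different rewards. Then the same regret requires $\tilde\Omega(HS\min\{M,S\})$ bits per agent, and $\tilde O(H^2SA\min\{M,S\})$ bits suffice. Thus shared values allow communication linear in $S$, while shared dynamics can force it to be quadratic. We also give a gap-dependent regret bound.

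## 1 Introduction

In federated reinforcement learning (FRL), agents explore in parallel and communicate through a server. They achieve *linear speedup* if their total regret matches that of one learner running all $K$ episodes. For tabular MDPs this benchmark is $\tilde\Theta(\sqrt{H^3SAK})$ [2, 9].

Model-free methods suit FRL because a value table is much smaller than a transition model. Building on [14, 16, 24, 26], Zhang, Zheng and Xue [23] obtained near-optimal regret together with low burn-in and logarithmic switching and communication costs. Their agents have identical environments. Fed-UCBVI [15] permits heterogeneity, but its regret bound deteriorates as the environments move apart.

Identical environments have both the same optimal values and the same dynamics. Plain Q-learning uses only the first property, and has suboptimal regret guarantees [10]. The variance reduction behind near-optimal regret uses the second. This leads to two questions.

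> *If agents share only their optimal values, can they achieve linear speedup with few policy switches and communication linear in $S$?*

> *If agents share only their dynamics, how much communication does linear speedup require?*

**Summary of Contributions.**

(i) **Shared values.** The answer to the first question is yes, once $M$ exceeds a polynomial in $S,A,H$. No closeness, stationarity or Markov property is assumed of the dynamics (Theorems 4.1 and 4.2).

(ii) **Shared dynamics.** For fixed $H$ and $A$, the answer to the second question is $\tilde\Theta(S\min\{M,S\})$ bits per agent. For $M\le S$, we determine the whole trade-off between communication and regret (Theorems 4.4 and 4.5). The lower bound covers all interactive protocols.

(iii) **Gap-dependent results.** Under shared values, the regret is polylogarithmic in $K$ for each fixed optimal Q-function (Theorem 4.3).

(iv) **Technical novelty.** We reduce variance by regressing on the *changing* transition frequencies. A chain of holdout samples gives this adaptive regression confidence intervals with no dimension factor.

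**Table 1.** Leading terms, omitting logarithms.

| Result | Agents share | Regret | Communication per agent |
|---|---|---|---|
| AQ-UCB [10] | one agent, aggregated states | $\sqrt{H^5SAK}$ | n/a |
| FedQ-EarlySettled-LowCost [23] | the MDP | $\sqrt{H^3SAK}$ | $MH^4S^2A$ |
| Theorems 4.1 and 4.2, large $M$ | $Q^\star$ | $\sqrt{H^3SAK}$ | $H^2SA$ |
| Theorem 4.4 | the kernel | $\sqrt{H^3SAK}$ | $H^2SA\min\{M,S\}$ |
| Theorem 4.5, $A=2$ | the kernel | $\sqrt{H^3SK}$ | at least $HS\min\{M,S\}$ |

## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Environments.** An environment specifies the law of $s_1\in\mathcal S$ and, for each history $(s_1,a_1,r_1,\dots,s_h,a_h)$, the law of $(r_h,s_{h+1})\in[0,1]\times\mathcal S$. States are tagged with their step. A *cell* is a triple $x=(s,a,h)$, and $x_h=(s_h,a_h,h)$.

Fix a table with $0\le Q^\star(s,a,h)\le H-h+1$. Put $V^\star(s)=\max_aQ^\star(s,a)$, with $V^\star=0$ at step $H+1$.

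**Definition 2.1.** An environment is *$Q^\star$-consistent* if, after every history,
$$\mathbb E[r_h+V^\star(s_{h+1})\mid s_1,a_1,r_1,\dots,s_h,a_h]=Q^\star(x_h).$$

Every MDP with optimal Q-function $Q^\star$ qualifies. So does an arbitrarily large MDP observed through a $Q^\star$-irrelevant state abstraction [17], by averaging its Bellman equation over the hidden state.

**Gaps and variances.** Let $\Delta(x_h)=V^\star(s_h)-Q^\star(x_h)$, and let $\Delta_{\min}$ be the smallest positive gap. Let $\xi_h=r_h+V^\star(s_{h+1})-Q^\star(x_h)$, with conditional variance $\sigma_h^2$. We write $\mathbb Q^\star\le H^2$ for a uniform bound on these variances.

### 2.2 The FRL Framework

Time is divided into *ticks*. In each tick a nonempty set of agents, fixed in advance, runs one episode each. Agents may therefore have different speeds. Episodes are numbered $k=1,\dots,K$, with $K\ge M$.

The *regret* is the sum, over episodes, of the optimal expected return in that episode's environment minus the expected return of the deployed Markov policy $\pi^k$. The *switching cost* counts the indices with $\pi^{k+1}\ne\pi^k$. The *communication per agent* is the total number of bits exchanged, divided by $M$.

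We study two settings.

- **Shared values.** All environments are $Q^\star$-consistent for one unknown $Q^\star$. The environment of episode $k$ may be any fixed function of $k,\pi^1,\dots,\pi^k$.
- **Shared dynamics.** All agents have the same unknown Markov kernel $P$. Agent $m$ has its own known reward $r^m(x)\in[0,1]$. Initial states are arbitrary.

The notation $\lesssim$ hides absolute constants.

## 3 Algorithm Design

### 3.1 Algorithm Details

Fix $p\in(0,1)$ and sufficiently large absolute constants $c_0,c_1$. Set
$$L=\iota=\lceil c_0\log(2SAHK/p)\rceil,\qquad J=10H^2SA\iota,\qquad\kappa=12\sqrt\iota,$$
$$B=c_1H^4SA(M+H^2)\iota^4,\qquad G=c_1HJ^3\iota^2,\qquad d=SAH+SH.$$

Both algorithms start from $Q\equiv H$, put $V(s)=\max_aQ(s,a)$, and act greedily with fixed tie-breaking. Updated entries are clipped below at zero and rounded up to a multiple of $1/(KH)$. The tables used in episode $k$ are $Q^k,V^k$.

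#### FedQ-SharedValue

All agents use one table. We may assume that rewards are binary. Replacing a reward by a coin with that mean preserves consistency and raises $\mathbb Q^\star$ by at most one.

**Random labels.** Each episode gets an independent uniform label $z_k\in\{0,\dots,L\}$. Episodes with label $0$ are *design* episodes. The others are holdouts.

**Event-triggered stages.** Each cell has its own sequence of stages. Let $N(x)$ count the design visits to $x$ in its completed stages, and put
$$q(x)=1+\lfloor N(x)/(8HM)\rfloor,\qquad\bar n(x)=Mq(x).$$
An agent signals the server after every $q(x)$ of its design visits to $x$ in the current stage. The stage ends after the tick in which the number of signals reaches $M$.

**Sampled reports.** At step $h<H$ of a design episode, put
$$w=\max\big\{1,\ \lfloor\min\{\bar n(x_h),N(x_{h+1})\}/G\rfloor\big\}.$$
With probability $1/w$, the agent reports $(x_h,s_{h+1},w)$. Set $\chi=w$ if it reports, and $\chi=0$ otherwise.

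**Aggregation.** Number the stages of all cells in order of completion, breaking ties by a fixed rule. For stage $i$ of cell $x$, let $\sum_{(i,\ell)}$ denote a sum over its visits to $x$ with label $\ell$. Write $s'$ for the next state and $\delta=r+V^k(s')-Q^k(x)$. The server collects
$$n_i=\sum_{(i,0)}1,\qquad D_i^\ell=\sum_{(i,\ell)}\delta,\qquad\nu_i=6\sum_{(i,0)}\delta^2+n_i+M^2+B.$$
Index the coordinates of $\mathbb R^d$ by cells and states, with basis vectors $\mathbf e$ and $\mathbf e_{s_{H+1}}=0$. Using the reports, the server forms
$$v_i=\sum_{(i,0)}\chi V^k(s'),\qquad
\phi_i=\frac{n_i\mathbf e_x-\sum_{(i,0)}\chi\,\mathbf e_{s'}}{\sqrt{\nu_i}},\qquad
y_i^\ell=\frac{n_iQ(x)-v_i+D_i^\ell}{\sqrt{\nu_i}}\quad(\ell\ge1).$$

**Regression.** Put
$$\Lambda_i=\frac{I}{dH^2}+\sum_{j\le i}\phi_j\phi_j^\top,\qquad
\tau_i=\sqrt{\phi_i^\top\Lambda_i^{-1}\phi_i},\qquad
u_i=\big(\phi_i^\top\Lambda_i^{-1}\phi_j/\tau_i\big)_{j\le i}.$$
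Then $\|u_i\|_2\le1$. Vectors indexed by stages are padded with zeros when necessary.

**Holdout chain.** The server keeps vectors $c^1,\dots,c^{L-1}$, initially zero. At stage $i$, for each level $\ell<L$, it repeats the following *correction*:
$$\text{while }|\langle u_i,y^\ell-y^{\ell+1}-c^\ell\rangle|>\kappa:\qquad c^\ell\leftarrow c^\ell\pm\kappa u_i,$$
where the sign is that of the inner product. Each correction lowers $\|y^\ell-y^{\ell+1}-c^\ell\|^2$ by at least $\kappa^2$, so the loop ends. The output is $\hat y_i=\langle u_i,y^1-\sum_\ell c^\ell\rangle$.

**Update.** The server sets
$$Q(x)\leftarrow\min\left\{Q(x),\ \ Q(x)+\frac{D_i^0+3H\sqrt{n_i\iota}}{n_i},\ \ \frac{v_i+\tau_i\sqrt{\nu_i}\,(\hat y_i+L\kappa)}{n_i}\right\}\tag{1}$$
and broadcasts $Q(x)$ and $N(x)$.

#### FedVI-SharedDynamics

Partition the agents into $\lceil M/g\rceil$ groups of size at most $g$. Each agent has its own table and its own stages. A stage preceded by $N$ of the agent's visits to $x$ lasts $1+\lfloor N/(8H)\rfloor$ visits. After the tick in which it ends, agent $m$ sets
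$$Q^m(x)\leftarrow\min\Big\{Q^m(x),\ r^m(x)+\hat PV^m+c_1\sqrt{\hat{\mathbb V}(V^m)\iota/\hat N}+c_1H\iota/\hat N\Big\}.\tag{2}$$
Here $\hat P$ and $\hat{\mathbb V}$ are the empirical mean and variance over the group's first $\hat N$ transitions from $x$. They are obtained as follows.

- If $g\le S$, agents announce updated entries to their group. On request, each member returns its count and its sums of $V^m(s')$ and $V^m(s')^2$ over all its transitions from $x$.
- If $g>S$, agents send updated entries and counts to the server, which evaluates these sums from stored histograms. Whenever the reported count for $x$ is positive and at least $2\hat N$, the server first collects every member's current histogram for $x$.

### 3.2 Intuition behind the Algorithm Design

**Why a reference function is not enough.** Q-learning keeps about a $1/H$ fraction of its samples. Reference-advantage methods recover the rest by averaging a reference $V^{\mathrm R}$ over all past transitions. If the kernel changes, this introduces the bias $(P^{\mathrm{old}}-P^{\mathrm{new}})(V^{\mathrm R}-V^\star)$, which need not decay once the reference has settled.

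**Kernels as regressors.** Every stage measures a linear functional of the same vector $(Q^\star,V^\star)$, whatever its kernel. There are about $H$ times as many stages as unknowns, so regression recovers the lost factor.

**Holdouts.** The regressors depend on earlier noise, which usually costs a factor $\sqrt d$ [1]. In the chain, the higher holdouts influence the run only through a list of corrections. A short list permits little overfitting, so the list one level higher is shorter still. The top holdout has no influence on the run.

## 4 Theoretical Guarantees

### 4.1 Worst-Case Guarantees under Shared Values

Let $F=\iota^6\big(MH^2SA+H^{7/2}(SA)^{3/2}\sqrt{M+H^2}\big)$.

**Theorem 4.1.** Under shared values, with probability at least $1-p$, FedQ-SharedValue satisfies
$$\mathrm{Regret}\lesssim\iota^3\sqrt{H^3SAK}+F.$$

The leading term is optimal up to logarithms, since identical MDPs are a special case [9].

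**Theorem 4.2.** The switching cost of FedQ-SharedValue is at most $10H^2SA\iota$. With probability at least $1-p$, its communication per agent is
$$\tilde O\big(H^2SA+\min\{H^2S^2A,\ H^9S^4A^4/M\}\big).$$

For $M\ge H^7S^3A^3$, this is $\tilde O(H^2SA)$ bits over the entire run.

### 4.2 Gap-Dependent Guarantees

**Theorem 4.3.** Under shared values, with probability at least $1-p$, FedQ-SharedValue satisfies
$$\mathrm{Regret}\lesssim\frac{\iota^5(\mathbb Q^\star+1)H^2SA}{\Delta_{\min}}+F.$$

### 4.3 Guarantees under Shared Dynamics

**Theorem 4.4.** Under shared dynamics, for each $g\in\{1,\dots,M\}$, FedVI-SharedDynamics uses $\tilde O(H^2SA\min\{g,S\})$ bits per agent. With probability at least $1-p$,
$$\mathrm{Regret}\le\tilde O\big(\sqrt{H^3SAK\cdot M/g}+MH^4S^2A\big).$$

The lower bound holds in a more generous model. All rewards are public, messages are written on a board that everyone reads for free, and silence is free. After each tick, agents are polled cyclically until all remain silent. This model can simulate a server, including event-triggered messages.

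**Theorem 4.5.** Let $S,H\ge4$ and $A=2$, and let each agent run $K/M$ episodes. Let $b\ge1$ and suppose $K\ge10MHS^2\big(Mb\log(3K)+S\big)$. For every protocol that writes at most $Mb$ bits, there is an instance with shared dynamics on which
$$\mathbb E[\mathrm{Regret}]\gtrsim\sqrt{H^3SK\cdot M/g},\qquad g=1+\frac{Mb\log(3K)}{HS\min\{M,S\}}.$$

Here $g$ plays the role of the speedup. Fix $H$ and $A$, take $K$ polynomially large, and ignore logarithms. The two theorems give the following conclusions.

- Linear speedup takes $S\min\{M,S\}$ bits per agent.
- For $M\le S$, the best speedup with $b$ bits per agent is $\min\{M,1+b/S\}$. In particular, messages the size of a Q-table give no polynomial gain over learning alone.

## 5 Conclusion

For large populations, shared optimal values permit near-optimal regret with communication linear in $S$, even when the dynamics are unrelated and keep changing. Shared dynamics alone do not.

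The results have limits. FedQ-SharedValue has server memory and burn-in quadratic in $SA$, and its environments may react to policies but not to raw past trajectories. It therefore does not replace the guarantees of [23] for identical MDPs. Its communication is linear in $S$ only for large $M$, and we assume that $Q^\star$ is shared exactly. Under shared dynamics, a factor $HA$ remains between the communication bounds.

---

**Organization of the appendix.** Appendix A discusses earlier work. Appendices B and C give general tools. Appendices D and E establish that update (1) is accurate. Appendix F proves Theorems 4.1–4.3, and Appendices G and H prove Theorems 4.4 and 4.5.

## A Related Work

**Q-learning and FRL.** Optimistic Q-learning is analyzed in [14], and stage-based updates come from [24]. Event-triggered federated versions appear in [23, 25, 26]. Our signals use threshold counting as in [8]. Salgia and Chi [21] study communication trade-offs for one MDP with a generative model.

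**Learning without the Markov property.** Definition 2.1 is an episodic form of the condition under which Majeed and Hutter [18] prove convergence of Q-learning. Regret bounds with aggregated states appear in [6, 10]. They allow approximate aggregation of state-action pairs, which we do not, and have larger leading terms. Treating both $Q^\star$ and $V^\star$ as linear parameters appears in [11].

**Adaptive data analysis.** Description-length bounds and rarely corrected answers are ideas from [4, 12, 20]. Our chain applies them recursively.

**Multiple rewards and distributed estimation.** Centralized learning with many rewards is studied in [7, 22]. Update (2) uses a standard Bernstein bonus [2]. The proof of Theorem 4.5 adapts the Fisher-information method of [3]; see also [5].

## B General Theorems

**Theorem B.1** (Freedman [13]). Let $X_t$ be martingale differences with $|X_t|\le\varrho$ and total conditional variance $\Sigma$. If $v\ge\varrho^2\lambda$, then
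$$\Pr\Big(\big|\textstyle\sum_tX_t\big|\ge2\sqrt{v\lambda},\ \Sigma\le v\Big)\le2e^{-\lambda}.$$

For $n$ terms, take a union bound over $v=j\varrho^2\iota$ with $1\le j\le n$. With probability at least $1-2ne^{-\iota}$,
$$\Big(\sum_tX_t\Big)^2\le4\iota(\Sigma+\varrho^2\iota).\tag{3}$$

**Theorem B.2.** Let $X_t,X_t'\in[0,\varrho]$ be adapted, with equal conditional means. With probability at least $1-e^{-\iota}$, we have $\sum_tX_t\le3\sum_tX'_t+4\varrho\iota$.

*Proof.* Take $\varrho=1$ and let $\mu$ be the common conditional mean. By Cauchy–Schwarz and convexity,
$$\mathbb E\,e^{(X_t-3X'_t)/4}\le\exp\big(\tfrac\mu2(e^{1/2}+e^{-3/2}-2)\big)\le1.$$
Apply Markov's inequality to the product. ∎

## C Key Lemmas

**Lemma C.1.** In a $Q^\star$-consistent environment, the regret of any policy is $\mathbb E\sum_h\Delta(x_h)$. Moreover, $\mathbb E\sum_h\xi_h^2\le2H^2$.

*Proof.* Telescoping gives $\mathbb E\sum_h(r_h+\Delta(x_h))=\mathbb EV^\star(s_1)\le H$. The greedy policy for $Q^\star$ has zero gaps, which proves the first claim. For the second, sum the inequality
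$$\mathbb E\xi_h^2=\mathbb E\big[(r_h+V^\star(s_{h+1}))^2-Q^\star(x_h)^2\big]\le\mathbb E\big[2H(r_h+\Delta(x_h))+V^\star(s_{h+1})^2-V^\star(s_h)^2\big].\qquad∎$$

**Lemma C.2.** In FedQ-SharedValue:

(a) A stage has fewer than $2\bar n\le2M+N/(4H)$ design visits. A completed stage has at least $\bar n$.

(b) There are at most $J$ stages.

(c) The sum of $1/N(x)$ over all design visits with $N(x)>0$ is at most $3J$.

*Proof.* Before the last tick of a stage, there are at most $M-1$ signals and at most $M(q-1)$ unsignalled visits. The tick adds at most $M$ visits. Completion requires $Mq$ visits. This proves (a).

Since $\bar n\ge N/(8H)$, a cell has at most $2+9H\log K$ stages, which proves (b). If $N>0$, then $N\ge M$, so the stage has at most $3N$ design visits. This proves (c). ∎

Write $e^k(x)=Q^k(x)-Q^\star(x)$ and $e^k(s)=V^k(s)-V^\star(s)$. For $\epsilon>0$, define $\psi(t)=t^2/(2\epsilon)$ on $[0,\epsilon]$ and $\psi(t)=t-\epsilon/2$ for $t>\epsilon$.

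**Lemma C.3** (Error propagation). Consider at most $K$ greedy episodes with nonincreasing tables satisfying $Q^\star\le Q^k\le H$. Suppose the visits to each cell are divided into stages in which its entry is constant, and a stage preceded by $N$ visits has at most $2M+N/(4H)$ visits.

Let $e_i^+$ be the cell's error after stage $i$. Suppose that for an absolute constant $C$ and some $b_i,b'_i\ge0$, every stage other than the last of its cell satisfies
$$n_ie_i^+\le(1+C/H)\sum_{\text{visits in }i}e^k(s')+b_i+b'_i+\frac{n_i}{KH}.$$
Then
$$\max_h\sum_k\psi(e^k(x_h^k))+\sum_{k,h}\psi(\Delta(x_h^k))\lesssim MH^2SA+\sum_i\Big(\frac{Hb_i^2}{n_i\epsilon}+b_i'\Big).$$

*Proof.* Put $\Psi_h=\sum_k\psi(e^k(x_h^k))$ and $\Phi_h=\sum_k\psi(\Delta(x_h^k))$, with both zero at $H+1$.

Fix a cell with stages $1,\dots,t$. Let $\psi_1\ge\dots\ge\psi_t$ be its values of $\psi(e)$ in these stages, and set $\psi_{t+1}=0$. Summation by parts gives
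$$\sum_jn_j(\psi_j-\psi_{j+1})\le\sum_j\Big(2M+\frac1{4H}\sum_{j'<j}n_{j'}\Big)(\psi_j-\psi_{j+1})\le2MH+\frac1{4H}\sum_jn_j\psi_j.$$
Summing over the cells at step $h$ yields
$$\Big(1-\frac1{4H}\Big)\Psi_h\le2MHSA+\sum_in_i\psi(e_i^+),\tag{4}$$
where $i$ ranges over the stages at step $h$ that are not last.

The function $\psi$ is convex and 1-Lipschitz, and $\psi(\lambda t)\le\lambda^2\psi(t)$ for $\lambda\ge1$. Its derivative is $1/\epsilon$-Lipschitz and satisfies $(\psi')^2\le2\psi/\epsilon$. Hence
$$\psi(t+t')\le(1+1/H)\psi(t)+Ht'^2/\epsilon.$$
Greediness gives $e^k(x_h^k)=e^k(s_h^k)+\Delta(x_h^k)$. By superadditivity, $\sum_k\psi(e^k(s_h^k))\le\Psi_h-\Phi_h$.

Apply these facts and Jensen's inequality in (4):
$$\Psi_h\le\big(1+O(1/H)\big)(\Psi_{h+1}-\Phi_{h+1})+O\Big(MHSA+\sum_{i\text{ at step }h}\Big(\frac{Hb_i^2}{n_i\epsilon}+b'_i\Big)\Big).$$
Unroll this recursion and use $\Phi_1\le\Psi_1$. ∎

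## D Probability Events

Appendices D–F concern FedQ-SharedValue. Let $\theta^\star=(Q^\star,V^\star)\in\mathbb R^d$ and $\mu_i=\langle\phi_i,\theta^\star\rangle$. At a visit, put $\rho=e^k(x)-e^k(s')$, so that $\delta=\xi-\rho$. Define
$$\Xi_i^\ell=\sum_{(i,\ell)}\xi,\qquad\Sigma_i^\ell=\sum_{(i,\ell)}\sigma^2,\qquad\beta_i^\ell=\sum_{(i,0)}\rho-\sum_{(i,\ell)}\rho,\qquad\zeta_i=\sum_{(i,0)}(\chi-1)e^k(s').$$
Substitution gives
$$y_i^\ell-\mu_i=(\Xi_i^\ell+\beta_i^\ell-\zeta_i)/\sqrt{\nu_i}.\tag{5}$$
Let $\Gamma=c_2\sqrt HJ$ and $\bar e(N)=\Gamma(M/N+N^{-1/2})$, with $\bar e(0)=\infty$. The absolute constant $c_2$ is fixed in Step 1 of Appendix E and does not depend on $c_0$ or $c_1$.

**Lemma D.1.** With probability at least $1-p/2$, the following hold for all stages and labels.

(a) $(\Xi_i^\ell)^2\le4\iota(\Sigma_i^\ell+H^2\iota)$.

(b) $\Sigma_i^\ell\le3\sum_{(i,0)}\xi^2+4H^2\iota$, and $\sum_{(i,0)}\xi^2\le3\Sigma_i^0+4H^2\iota$.

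(c) $(\beta_i^\ell)^2\le4\iota\big(\frac2L\sum_{\ell'=0}^L\sum_{(i,\ell')}\rho^2+4H^2\iota\big)$.

(d) If $0\le e^k(s_{h+1})\le\bar e(N(x_{h+1}))$ at every design visit of stage $i$, then
$$\frac{\zeta_i^2}{n_i+M^2}\le4\iota\Big(\frac{2\Gamma^2}G\sum_{(i,0)}\frac{\mathbb I[N(x_{h+1})>0]}{N(x_{h+1})}+\frac{4\Gamma^2\iota}{G^2}\Big).$$

(e) On every prefix of episodes, $\sum_{z_k=\ell}\sum_h\rho^2\le3\sum_{z_k=0}\sum_h\rho^2+16H^3\iota$.

(f) $\sum_{k,h}\xi^2\le6KH^2+4H^3\iota$, and $\mathrm{Regret}\le(L+1)\big(3\sum_{z_k=0}\sum_h\Delta(x_h^k)+4H^2\iota\big)$.

(g) The number of reports is at most $3\sum1/w+4\iota$, where the sum is over design visits with $h<H$.

*Proof.* A stage is an interval of episodes. It suffices to treat a fixed interval, cell and label, and then take a union bound.

Part (a) is (3). Part (c) is (3) with each trajectory revealed before its independent label. Parts (b), (e), (f) and (g) follow from Theorem B.2, the independence of the labels, and Lemma C.1.

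For (d), apply (3) to $(\chi-1)e^k(s')/\sqrt{\bar n+M^2}$, replacing it by zero when the stated condition fails. This increment vanishes unless $2\le w\le\min\{\bar n,N\}/G$. Its magnitude is then at most $2\Gamma/G$. Its variance is at most
$$\frac{w\,\bar e(N)^2}{\bar n+M^2}\le\frac{2\Gamma^2}{GN}.\qquad∎$$

**Replays.** Generate the trajectory of each episode from its own independent random seed. Record each correction as a triple (stage, level, sign).

Fix $n\le J$, a level $1\le j<L$, and a list $\Pi$ of triples with stages at most $n$ and levels at least $j$. The *replay* $(n,j,\Pi)$ runs the algorithm through stage $n$ with the same seeds, labels and reporting coins. Its only change is that corrections at levels $\ge j$ are read from $\Pi$ instead of being computed. If $\Pi$ is the true list, the replay coincides with the true run.

After stage $n$, define two test vectors $\gamma=(\gamma^{j+1},\dots,\gamma^L)$.

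1. The first has $\gamma^\ell=c^\ell-c^{\ell-1}$, with $c^j$ and $c^L$ read as zero.
2. The second has $\gamma^L=u_n$ and all other blocks zero.

**Lemma D.2.** With probability at least $1-p/2$, the following holds for every replay with $|\Pi|\le LJ$ that completes stage $n$. If $\Sigma_i^\ell\le\nu_i$ for all $i\le n$ and $\ell>j$, then both test vectors satisfy
$$\Big|\sum_{\ell>j}\sum_{i\le n}\gamma_i^\ell\,\Xi_i^\ell/\sqrt{\nu_i}\Big|\le2\sqrt{(|\Pi|+1)\iota}\,\|\gamma\|.$$

*Proof.* Fix a replay. Condition on all labels, all reporting coins, and the seeds of episodes with labels at most $j$.

The replay uses only the design data and $y^1,\dots,y^j$. The environments depend only on the deployed policies. By induction over ticks, the conditioning therefore fixes all policies, environments, stage boundaries, $\nu_i$ and test vectors.

The remaining seeds are still independent. In the remaining episodes, the $\xi$ are thus martingale differences with variances $\sigma^2$. The coefficient of each $\xi$ is known once its cell is known.

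Normalize $\|\gamma\|=1$. Then the increments are at most $H/\sqrt B$, and the total variance is at most one under the stated condition. Since $H^2(LJ+1)\iota\le B$, Theorem B.1 bounds the failure probability by $2e^{-(|\Pi|+1)\iota}$.

There are at most $(2JL)^t$ lists of length $t$. The total failure probability is at most
$$4JL\sum_{t\ge0}(2JL)^te^{-(t+1)\iota}\le p/2.\qquad∎$$

## E Key Properties of the Estimated Q-functions

**Lemma E.1.** On the events of Lemmas D.1 and D.2, we have $Q^k\ge Q^\star$ for all $k$, and every completed stage satisfies
$$|\tau_i\hat y_i-\mu_i|\le L\kappa\tau_i.\tag{6}$$
Moreover, $\sum_{z_k=0}\sum_h\rho^2\le B/12$ and $\sum_i\zeta_i^2/\nu_i\le1/(4L)$.

*Proof.* Lemma D.1(a) and $|\xi|\le H$ give $|\Xi_i^0|\le3H\sqrt{n_i\iota}$. Consider the second and third entries of (1). After subtracting $Q^\star(x)$ and multiplying by $n_i$, they equal
$$\sum_{(i,0)}e^k(s')+\Xi_i^0+3H\sqrt{n_i\iota}
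\qquad\text{and}\qquad
\sum_{(i,0)}\chi e^k(s')+\sqrt{\nu_i}\,(\tau_i\hat y_i-\mu_i+L\kappa\tau_i).\tag{7}$$
Hence an update satisfying (6) preserves optimism.

We prove (6) by induction. Assume it holds before stage $n$, and consider only the episodes up to the end of stage $n$. All tables used in these episodes are optimistic.

**Step 1: preliminary error bounds.** By the first expression in (7), Lemma C.3 applies to the design episodes with $b_i=6H\sqrt{n_i\iota}$ and $b'_i=0$. Thus
$$\max_h\sum_{z_k=0}\psi(e^k(x_h^k))\lesssim MH^2SA+H^3J\iota/\epsilon.\tag{8}$$
Take $\epsilon=H$, and use $\rho^2\le e^k(x_h)^2+e^k(x_{h+1})^2$. This gives
$$\sum_{z_k=0}\sum_h\rho^2\lesssim H^4SA(M+H^2)\iota^2=B/(c_1\iota^2).\tag{9}$$

Errors are nonincreasing, so (8) also bounds $N(x)\psi(e^k(x))$. Take $\epsilon=\sqrt{H^3J\iota/N(x)}$ and use $t\le\psi(t)+\epsilon$. We obtain $e^k(x)\le\bar e(N(x))$ for a suitable absolute $c_2$. Since $e^k(s_{h+1})\le e^k(x_{h+1})$, the condition in Lemma D.1(d) holds.

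**Step 2: variance and bias.** Let $c_1$ be sufficiently large. Lemma D.1(b), (9) and $\xi=\delta+\rho$ give $\Sigma_i^\ell\le\nu_i$. Parts (c) and (e) give
$$\sum_{\ell,i}(\beta_i^\ell)^2\le O\big(\iota LB/(c_1\iota^2)+H^2\iota^2LJ\big)\le B/4.$$
Part (d) and Lemma C.2(c) give
$$\sum_i\zeta_i^2/\nu_i\le40\iota\Gamma^2J/G\le1/(4L).$$
Consequently,
$$\sum_{\ell\ge1}\sum_{i\le n}(\beta_i^\ell-\zeta_i)^2/\nu_i\le1.\tag{10}$$

**Step 3: the number of corrections halves at each level.** Restrict all vectors to their first $n$ coordinates. Let $T_j$ count the corrections through stage $n$ at levels at least $j$.

By (5), (10) and Lemma D.1(a), $\sum_\ell\|y^\ell-\mu\|^2\le16\iota LJ+2$. Each correction lowers a squared norm by at least $\kappa^2$, so
$$\kappa^2T_1\le\sum_\ell\|y^\ell-y^{\ell+1}\|^2\le4(16\iota LJ+2).$$
Hence $T_1\le LJ$.

Fix $j\le L-2$, and put $Z^2=\sum_{\ell=j+1}^{L-1}\|c^\ell\|^2$. Use the replay with the true list, whose length is $T_j$. Its first test vector satisfies $\|\gamma\|\le2Z$. The same decrease in norm gives
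$$\begin{aligned}
\kappa^2T_{j+1}&\le\sum_{\ell=j+1}^{L-1}\big(2\langle c^\ell,y^\ell-y^{\ell+1}\rangle-\|c^\ell\|^2\big)
=2\sum_{\ell>j}\langle\gamma^\ell,y^\ell-\mu\rangle-Z^2\\
&\le12Z\sqrt{(T_j+1)\iota}-Z^2\le36(T_j+1)\iota.
\end{aligned}$$
The second line uses (5), (10) and Lemma D.2.

Thus $T_{j+1}\le(T_j+1)/4$. These counts are integers, so $T_{j+1}\le T_j/2$. Since $LJ<2^{L-2}$, we conclude that $T_{L-1}=0$.

**Step 4: accuracy.** The true run is therefore the replay $(n,L-1,\emptyset)$. Its second test vector, together with (10), gives $|\langle u_n,y^L-\mu\rangle|\le3\sqrt\iota$. The stopping rule of the chain gives
$$|\hat y_n-\langle u_n,y^L\rangle|=\Big|\sum_{\ell<L}\langle u_n,y^\ell-y^{\ell+1}-c^\ell\rangle\Big|\le(L-1)\kappa.$$
Finally, since $\|\theta^\star\|^2\le dH^2$,
$$|\tau_n\langle u_n,\mu\rangle-\mu_n|=\frac{|\phi_n^\top\Lambda_n^{-1}\theta^\star|}{dH^2}\le\tau_n.$$
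These three inequalities prove (6) for stage $n$.

Optimism now holds throughout the run. Applying Steps 1 and 2 to all episodes proves the remaining claims. ∎

## F Proofs of Theorems 4.1–4.3

Work on the events of Lemmas D.1 and D.2. Put $\omega_i=2L\kappa\tau_i+|\zeta_i|/\sqrt{\nu_i}$. By (6) and the second expression in (7),
$$n_ie_i^+\le\sum_{(i,0)}e^k(s')+\omega_i\sqrt{\nu_i}+\frac{n_i}{KH}.$$
We have $\tau_i^2=1-\det\Lambda_{i-1}/\det\Lambda_i\le\log(\det\Lambda_i/\det\Lambda_{i-1})$ and $\|\phi_i\|\le2K^2$. Therefore
$$\sum_i\tau_i^2\le d\log(1+4H^2JK^4)\le d\iota,\qquad\text{and so}\qquad\sum_i\omega_i^2\lesssim\iota^4SAH.\tag{11}$$

**Proof of Theorem 4.1.** Lemmas D.1(f) and E.1 give $\sum_i\nu_i\lesssim KH^2+J(M^2+B)$. Apply Lemma C.3 with $b_i=0$ and $b'_i=\omega_i\sqrt{\nu_i}$, and let $\epsilon\to0$. By Cauchy–Schwarz and (11),
$$\sum_{z_k=0}\sum_h\Delta(x_h^k)\lesssim MH^2SA+\iota^2\sqrt{SAH\big(KH^2+J(M^2+B)\big)}.$$
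Lemma D.1(f) converts this into the stated regret bound. ∎

**Proof of Theorem 4.2.** The policy changes only when a stage ends, so it changes at most $J$ times.

Every transmitted number has $O(\iota)$ bits, because rewards are binary and estimates are rounded. Apart from reports, each stage requires fewer than $2M$ signals and $O(ML)$ other numbers. This amounts to $\tilde O(J)$ bits per agent.

At most $2MSAH$ design visits have $N(x_{h+1})=0$. At every other design visit,
$$1/w\le2G/\bar n(x_h)+2G/N(x_{h+1}).$$
By Lemmas C.2 and D.1(g), the number of reports is $O(GJ+MSAH)$, where $GJ=\tilde O(H^9S^4A^4)$.

Alternatively, each agent can add up its reports and send $S+1$ numbers per stage. This does not change any update. Using the cheaper implementation proves the bound. ∎

**Proof of Theorem 4.3.** Lemmas D.1(b) and E.1 give $\nu_i\lesssim n_i(\mathbb Q^\star+1)+M^2+B$. Apply Lemma C.3 with
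$$\epsilon=\Delta_{\min},\qquad b_i=O\big(\omega_i\sqrt{n_i(\mathbb Q^\star+1)}\big),\qquad b'_i=O\big(\omega_i\sqrt{M^2+B}\big).$$
Every gap satisfies $\psi(\Delta)\ge\Delta/2$. Hence, by (11),
$$\sum_{z_k=0}\sum_h\Delta(x_h^k)\lesssim MH^2SA+\frac{\iota^4(\mathbb Q^\star+1)H^2SA}{\Delta_{\min}}+\iota^2\sqrt{SAHJ(M^2+B)}.$$
Lemma D.1(f) completes the proof. ∎

## G Proof of Theorem 4.4

**Communication.** Each agent has at most $J$ stages. If $g\le S$, each stage costs $O(g)$ numbers. If $g>S$, each stage costs $O(1)$ numbers, and the histograms for each cell are collected $O(\log K)$ times. Both cases give the stated bound.

An agent's unreported visits never outnumber its reported ones. So in both cases, at every update, $\hat N$ is at least a quarter of the group's current count for that cell.

**Concentration.** The successive transitions of a group from $x$ are independent draws from $P=P(\cdot\mid x)$. Let $V^\star$ be the optimal value function of a given agent. We use Bernstein's inequality and the concentration of the sample standard deviation [19, Theorem 10]. With probability at least $1-p/2$, for all agents, cells, next states and sample sizes,
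$$|(\hat P-P)V^\star|\lesssim\sqrt{\mathbb V(V^\star)\iota/\hat N}+H\iota/\hat N,\qquad
\Big|\sqrt{\hat{\mathbb V}(V^\star)}-\sqrt{\mathbb V(V^\star)}\Big|\lesssim H\sqrt{\iota/\hat N},$$
$$\hat P(s')\le(1+1/H)P(s')+O(H\iota/\hat N).$$

**Optimism.** Assume inductively that $e=V^m-V^\star\ge0$. Then
$$\Big|\sqrt{\hat{\mathbb V}(V^m)}-\sqrt{\hat{\mathbb V}(V^\star)}\Big|\le\sqrt{H\hat Pe}.$$
For an absolute $C$ and sufficiently large $c_1$, the candidate in (2) exceeds $Q^\star(x)$ by at least
$$\hat Pe-C\sqrt{H\hat Pe\cdot\iota/\hat N}+(c_1-C)H\iota/\hat N\ge0.$$
Thus optimism is preserved.

**Regret.** The same estimates and the AM–GM inequality give
$$e_i^+\le(1+1/H)^2Pe+O\Big(\sqrt{\mathbb V_i\iota/\hat N_i}+H^2S\iota/\hat N_i\Big)+\frac1{KH},$$
where $\mathbb V_i=\mathbb V(V^\star)$ for the agent and cell of stage $i$.

Errors are nonincreasing, and $\mathbb V(e^k)\le HPe^k$. Apply (3) to the positive parts of the errors on all intervals. With probability at least $1-p/4$, every stage satisfies
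$$n_iPe\le\sum_{\text{visits in }i}Pe^k\le(1+1/H)\sum_{\text{visits in }i}e^k(s')+O(H^2\iota).$$
Lemma C.3 therefore applies to each agent separately, with $M=1$, $b_i=0$, $\epsilon\to0$, and
$$b'_i\lesssim n_i\sqrt{\mathbb V_i\iota/\hat N_i}+n_iH^2S\iota/\hat N_i+H^2\iota.$$

Consider a group that runs $K'$ episodes. Its $t$-th visit to a cell, if it belongs to a completed stage $i$, satisfies $t\le4\hat N_i$. Hence $\sum_in_i/\hat N_i\lesssim SAH\iota$, summed over the whole group.

By Lemma C.1 and Theorem B.2, with probability at least $1-p/4$, every group has $\sum_in_i\mathbb V_i\lesssim H^2K'+H^3\iota$, and its regret is at most $3\sum\Delta+4H^2\iota$. Cauchy–Schwarz then bounds the group's regret by
$$\tilde O\big(\sqrt{H^3SAK'}+H^3S^2A+gH^4SA\big).$$
Summing over the $\lceil M/g\rceil$ groups proves the theorem. ∎

## H Proof of Theorem 4.5

Put $K'=K/M$, $S'=\lfloor S/2\rfloor$, $H'=\lfloor H/2\rfloor$ and $C'=Mb\log(3K)$.

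**Step 1: the instances.** Let $R+1$ be the largest power of two not exceeding $\min\{S/2,M+1\}$. Then $\min\{M,S\}/8\le R\le M$.

There are $S'$ *context* states and $R+1$ absorbing *outcome* states. Let $W_1,\dots,W_R$ be the nonconstant Walsh functions on the outcomes. They take values $\pm1$, and are centered and orthonormal under the uniform law.

An episode starts at a uniform context. At a step $h\le H'$, a context $s$ moves to a uniform context with probability $1-1/H$. Otherwise it moves to an outcome $o$. Under action $0$ the outcome is uniform. Under action $1$ its probability is
$$\frac{1+\epsilon\sum_j\vartheta_{s,h,j}W_j(o)}{R+1}.$$
After step $H'$, all states are absorbing.

The parameter $\vartheta$ is uniform on $[-1,1]^{d'}$, where $d'=S'H'R$. Set
$$\epsilon^2=\frac{S'H}{16K'(1+10C'/d')}.$$
The assumption on $K$ ensures that $\epsilon R\le1/2$.

Assign each agent a type $j\le R$, with at most $2M/R$ agents of each type. An agent of type $j$ receives $(1+W_j(o))/2$ at outcome $o$ in each step after $H'$. All its other rewards are zero.

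For this agent, the better action at $(s,h)$ is determined by the sign of $\vartheta_{s,h,j}$. The gap is at least $\epsilon|\vartheta_{s,h,j}|/4$. Every policy visits each context at each step $h\le H'$ with probability at least $1/(2S')$.

**Step 2: the score of one agent.** Fix the protocol's random seeds. For each episode and each step $h\le H'$, draw in advance a context, an exit coin and, if the coin indicates an exit, the outcomes under both actions. Give agent $m$ its entire table $X_m$. Given $\vartheta$, the tables are independent.

Let $Z_m=\nabla_\vartheta\log\Pr_\vartheta(X_m)$. For a unit vector $v$, the variable $\langle v,Z_m\rangle$ is a sum of independent centered terms, each bounded by $\varrho=2\epsilon\sqrt R$. By orthonormality, its variance is at most $\varsigma^2=2K'\epsilon^2/(S'H)$. Thus
$$\mathbb Ee^{\lambda\langle v,Z_m\rangle}\le e^{\lambda^2\varsigma^2}\qquad(0<\lambda\le1/\varrho).$$
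If an event $E$ has probability $e^{-t}$, Jensen's inequality gives $\|\mathbb E[Z_m\mid E]\|\le\lambda\varsigma^2+t/\lambda$. Optimizing over $\lambda$ yields
$$\|\mathbb E[Z_m\mid E]\|^2\le4\varsigma^2t+4\varrho^2t^2.\tag{12}$$

**Step 3: the information in the transcript.** A transcript $\mathcal T$ is determined by the tick, author and value of each written bit. There are therefore at most $e^{C'}$ transcripts.

Each bit or silence constrains only the table of the polled agent. So the event that $\mathcal T$ occurs is a product of events $X_m\in E_m(\mathcal T)$. Let $p_m$ be their probabilities, and put
$$U_m=\nabla\log p_m=\mathbb E[Z_m\mid X_m\in E_m(\mathcal T)].$$
The vector $U_m$ is the sum, over the turns of agent $m$, of the conditional score of its response given the board. These scores are martingale differences. Hence each coordinate of $U_m$ is uncorrelated with the same coordinate of $U_{m'}$ for $m'\ne m$.

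Let $t=\sum_m\log(1/p_m)=-\log\Pr_\vartheta(\mathcal T)$. Counting transcripts gives $\mathbb Et\le C'$ and $\Pr(t>C'+y)\le e^{-y}$. In particular, $\mathbb Et^2\le5C'^2$. By (12),
$$\sum_m\mathbb E\|U_m\|^2\le4\varsigma^2C'+20\varrho^2C'^2\le5\varsigma^2C'.\tag{13}$$
The last inequality uses $K'\ge40S'HRC'$, which follows from the assumption on $K$.

**Step 4: from information to regret.** Every policy of agent $m$ is a function of $(X_m,\mathcal T)$. The score of this pair is $Z_m+\sum_{m'\ne m}U_{m'}$. Its Fisher information about coordinate $i$ therefore satisfies
$$I_{m,i}(\vartheta)\le2\varsigma^2+2\sum_{m'}\mathbb E\,U_{m',i}^2.$$
Average over the $MS'H'$ pairs $(m,i)$ for which $i=(s,h,j)$ and $j$ is the type of $m$. Each coordinate occurs at most $2M/R$ times. By (13), for every $\vartheta$ the average is at most
$$2\varsigma^2(1+10C'/d')=1/4.$$

Fix the other coordinates of $\vartheta$. For any $y\in[0,1]$, the total variation distance between the laws of $(X_m,\mathcal T)$ at $\vartheta_i=y$ and $\vartheta_i=-y$ is at most
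$$\frac12\int_{-1}^1\sqrt{I_{m,i}}\,d\vartheta_i\le\eta_{m,i}:=\big(\mathbb E_{\vartheta_i}I_{m,i}\big)^{1/2}.$$
By Jensen's inequality, the average of $\eta_{m,i}$ over the pairs and the other coordinates is at most $1/2$.

In each episode, the probability of choosing the wrong action at $(s,h)$, averaged over the two signs, is at least $(1-\eta_{m,i})/2$. Since $\mathbb E|\vartheta_i|=1/2$, Step 1 and Lemma C.1 give
$$\mathbb E[\mathrm{Regret}]\ge MK'S'H'\cdot\frac1{2S'}\cdot\frac\epsilon4\cdot\frac18=\frac{KH'\epsilon}{64}\gtrsim\sqrt{\frac{H^3SKM}{1+C'/d'}}.$$
This bound holds for every choice of the protocol's seeds, and so also on average over them. Some $\vartheta$ therefore attains it. Since $d'\gtrsim HS\min\{M,S\}$, the theorem follows. ∎
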